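\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\convp}{\overset{p}{\rightarrow}}
\newcommand{\convd}{\overset{d}{\rightarrow}}
\newcommand{\law}{\mathcal L}
\newcommand{\lawhat}{\widehat{\mathcal L}}
\newcommand{\GCM}{\textnormal{GCM}}
\newcommand{\dCRThat}{\widehat{\textnormal{dCRT}}}

\title{A short proof that the dCRT and the GCM test\\ are asymptotically equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

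\begin{document}
\maketitle

\begin{abstract}
The distilled conditional randomization test (dCRT) and the generalized covariance measure (GCM) test calibrate the same sum of residual products, one by resampling and the other by a normal approximation. Niu, Chakraborty, Dukes and Katsevich proved that the two tests are asymptotically equivalent even when everything is learned in sample. Their proof rests on conditional versions of the classical limit theorems and on the earlier analysis of the GCM test. We give a self-contained proof of about two pages. It draws two resamples and leaves the responses random, so that only ordinary convergence in distribution is needed. A single lemma, proved by Taylor expansion, then supplies every normal limit, every variance limit and every stochastic remainder bound. One assumption of the original theorem turns out to be unnecessary. We also prove the companion optimality theorem by a direct Neyman--Pearson comparison, without semiparametric efficiency theory.
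\end{abstract}

\section{Introduction}

\subsection{Conditional independence testing with a learned model for X}

Let $(X,Y,Z)\equiv\{(X_i,Y_i,Z_i)\}_{i\le n}$ consist of independent copies of a triple $(\bm X,\bm Y,\bm Z)\in\R\times\R\times\R^p$ with law $\law_n$, where $p$ may depend on $n$. The null hypothesis of interest is
\[
H_{0n}:\ \bm X\perp\!\!\!\perp\bm Y\mid\bm Z .
\]
The conditional randomization test \citep{Candes2018} and its distilled form, the dCRT \citep{Liu2022}, redraw $X$ from $\law_n(\bm X|\bm Z)$ and are exactly valid if that law is known. The GCM test \citep{Shah2020} regresses both variables on $\bm Z$ and is asymptotically valid if the product of the two regression errors is small.

\citet{Niu2024} connected these approaches. Their main result, Theorem~2, says that when $\law_n(\bm X|\bm Z)$ is learned from the data being tested, the dCRT and the GCM test make the same decision with probability tending to one. Their Theorem~3 adds that the GCM test has the best possible local power against generalized partially linear alternatives. Throughout, we cite that paper by the numbering of its arXiv version.

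\subsection{Our contributions}

\begin{enumerate}
\item \textbf{The equivalence theorem follows from one elementary lemma.} We prove both conclusions of the theorem (Section~\ref{sec:equivalence}) from Lemma~\ref{lem:main}, which treats a sum and its sum of squares together. Apart from textbook inequalities and bounded convergence, the only outside facts are L\'evy's continuity theorem, the Cram\'er--Wold device and Slutsky's theorem, all in their ordinary forms. The required properties of the GCM statistic are proved along the way.

\item \textbf{The positivity assumption can be dropped.} The original statement requires every fitted variance and every squared response residual to be positive almost surely. Our proof does not, so it also covers, for example, fitted Bernoulli probabilities equal to $0$ or $1$.

\item \textbf{The optimality theorem reduces to a comparison of two laws.} We test each local alternative against one explicit null law (Section~\ref{sec:optimality}). No tangent spaces, score operators or general efficiency bounds are used.
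\end{enumerate}

\subsection{Related work}

The two theorems are due to \citet{Niu2024}, who built on a normal approximation to the dCRT obtained by \citet{Katsevich2022} for known conditional moments. We keep two algebraic steps from earlier proofs: the four-term expansion of the observed statistic, with the conditioning used for its cross terms \citep{Shah2020}, and the two-term expansion of the resampled statistic \citep{Niu2024}.

Later work treats the holdout randomization test \citep{Chakraborty2024}, the dCRT with sparse data \citep{NiuSPA}, and a permutation version of the GCM test \citep{Ai2026}. The last of these also measures a remainder through both its sum and its sum of squares. We are not aware of an earlier simplification of the original proof, so we take that proof as the benchmark.

Our tools are classical. Studying a resampling law through two resamples is an idea of \citet{Hoeffding1952}. It was developed for permutation tests by \citet{Chung2013}, and \citet[Lemma~2.3]{Bucher2019} give a general version and point out that it can simplify proofs. The link between normality of a sum and stability of its sum of squares goes back to \citet{Raikov1938}; see also \citet{Gine1980} and, for martingales, \citet{Hall1980}. Lemma~\ref{lem:main} is an easy case of this theory, proved by the usual characteristic function method. What we contribute is the reduction of the whole equivalence theorem to that case. The optimality proof is Le Cam's method, as used by \citet{Choi1996} and \citet[Theorem~25.44]{VDV1998}, carried out by hand along the known least favorable direction.

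\subsection{Notation, definitions, and preliminaries}

\paragraph*{Notation}
Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z\equiv\Phi^{-1}(1-\alpha)$. Let $\mathscr L_n^0$ be the set of laws satisfying $H_{0n}$. Tests $\phi_n$ have \emph{asymptotic level $\alpha$} over classes $\mathscr R_n\subseteq\mathscr L_n^0$ if
\[
\limsup_{n\to\infty}\ \sup_{\law_n\in\mathscr R_n}\E_{\law_n}[\phi_n]\le\alpha .
\]
Put $\mu_{n,x}(\bm Z)\equiv\E[\bm X|\bm Z]$ and $\mu_{n,y}(\bm Z)\equiv\E[\bm Y|\bm Z]$. As in \citet[Algorithm~1]{Niu2024}, a law $\lawhat_n(\bm X|\bm Z)$ with mean $\widehat\mu_{n,x}$ is learned from $(X,Z)$, and a function $\widehat\mu_{n,y}$ is learned from $(Y,Z)$. The true and fitted conditional variances, understood to be finite, are
\[
\sigma_{x,i}^2\equiv\V_{\law_n}[X_i|Z_i],\qquad
\sigma_{y,i}^2\equiv\V_{\law_n}[Y_i|Z_i],\qquad
\widehat\sigma_i^2\equiv\V_{\lawhat_n}[X_i|Z_i].
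\]
Conditional moments are integrals against conditional laws, so they need not be integrable unconditionally.

\paragraph*{The two tests}
Draw $\widetilde X\mid X,Y,Z\sim\prod_i\lawhat_n(X_i|Z_i)$. The observed and resampled statistics are
\begin{align*}
T_n&\equiv\frac1{\sqrt n}\sum_{i=1}^n(X_i-\widehat\mu_{n,x}(Z_i))(Y_i-\widehat\mu_{n,y}(Z_i)),\\
\widetilde T_n&\equiv\frac1{\sqrt n}\sum_{i=1}^n(\widetilde X_i-\widehat\mu_{n,x}(Z_i))(Y_i-\widehat\mu_{n,y}(Z_i)),
\end{align*}
and the associated variance estimates are
\begin{align*}
(\widehat S_n^{\GCM})^2&\equiv\frac1n\sum_{i=1}^n(X_i-\widehat\mu_{n,x}(Z_i))^2(Y_i-\widehat\mu_{n,y}(Z_i))^2-\frac{T_n^2}{n},\\
(\widehat S_n^{\dCRThat})^2&\equiv\V[\widetilde T_n\mid X,Y,Z]=\frac1n\sum_{i=1}^n\widehat\sigma_i^2(Y_i-\widehat\mu_{n,y}(Z_i))^2 .
\end{align*}
Let $Q_n\equiv\inf\{t:\P[\widetilde T_n\le t\mid X,Y,Z]\ge1-\alpha\}$ and $T_n^{\GCM}\equiv T_n/\widehat S_n^{\GCM}$. The dCRT with a learned law, written $\dCRThat$, and the GCM test are
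\[
\phi_n^{\dCRThat}\equiv\ind(T_n>Q_n),\qquad \phi_n^{\GCM}\equiv\ind(T_n^{\GCM}>z).
\]
Any convention may be used when $\widehat S_n^{\GCM}=0$; the proof shows that this event has vanishing probability.

\paragraph*{The Shah--Peters conditions}
Define the regression errors
\[
E_{n,x}^2\equiv\frac1n\sum_{i=1}^n(\widehat\mu_{n,x}(Z_i)-\mu_{n,x}(Z_i))^2,\qquad
(E'_{n,x})^2\equiv\frac1n\sum_{i=1}^n(\widehat\mu_{n,x}(Z_i)-\mu_{n,x}(Z_i))^2\sigma_{y,i}^2,
\]
and define $E_{n,y}$ and $E'_{n,y}$ by exchanging $x$ and $y$. The first condition is
\begin{equation}
\sqrt n\,E_{n,x}E_{n,y}\convp0,\qquad E'_{n,x}\convp0,\qquad E'_{n,y}\convp0. \tag{SP1}\label{sp1}
\end{equation}
The second is that, for some $c_1,c_2,\delta>0$ and all $n$,
\begin{equation}
\begin{gathered}
s_n^2\equiv\E\big[(\bm X-\mu_{n,x}(\bm Z))^2(\bm Y-\mu_{n,y}(\bm Z))^2\big]>c_1,\\
\E\big[|(\bm X-\mu_{n,x}(\bm Z))(\bm Y-\mu_{n,y}(\bm Z))|^{2+\delta}\big]<c_2 .
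\end{gathered}\tag{SP2}\label{sp2}
\end{equation}

\section{The learned dCRT and the GCM test agree in large samples}\label{sec:equivalence}

\subsection{Equivalence result}

Three further conditions concern the learned law:
\begin{gather}
(\widehat E'_{n,y})^2\equiv\frac1n\sum_{i=1}^n(\widehat\mu_{n,y}(Z_i)-\mu_{n,y}(Z_i))^2\,\widehat\sigma_i^2\convp0, \label{eq:ehat}\\
\frac1n\sum_{i=1}^n(\widehat\sigma_i^2-\sigma_{x,i}^2)\,\sigma_{y,i}^2\convp0, \label{eq:vc}
\end{gather}
and, for some $\delta>0$,
\begin{equation}
\widehat\Lambda_n\equiv\frac1{n^{1+\delta/2}}\sum_{i=1}^n\E\big[|Y_i-\mu_{n,y}(Z_i)|^{2+\delta}\mid Z_i\big]\,\E\big[|\widetilde X_i-\widehat\mu_{n,x}(Z_i)|^{2+\delta}\mid X,Z\big]\convp0. \label{eq:lyap}
\end{equation}
In \citet{Niu2024}, conditions \eqref{sp1} and \eqref{eq:ehat} together are called (SP1$'$), condition \eqref{eq:vc} is called variance consistency, and \eqref{eq:lyap} is (Lyap-2). The following is therefore their Theorem~2, without the positivity requirements of their condition (NDG2).

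\begin{theorem}\label{thm:equivalence}
If $\law_n\in\mathscr L_n^0$ and conditions \eqref{sp1}, \eqref{sp2} and \eqref{eq:ehat}--\eqref{eq:lyap} hold, then
\[
\frac{(\widehat S_n^{\dCRThat})^2}{(\widehat S_n^{\GCM})^2}\convp1
\qquad\text{and}\qquad
\P_{\law_n}\big[\phi_n^{\dCRThat}=\phi_n^{\GCM}\big]\to1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:equivalence}. It also gives their Corollaries~2 and~3, on power and double robustness.

\begin{corollary}\label{cor:consequences}
\textnormal{(a)} The two tests agree with probability tending to one under any laws of the data that are contiguous to those in Theorem~\ref{thm:equivalence}.
\textnormal{(b)} If every sequence $\law_n\in\mathscr R_n$ satisfies the assumptions of Theorem~\ref{thm:equivalence}, then the $\dCRThat$ has asymptotic level $\alpha$ over $\mathscr R_n$.
\end{corollary}

\subsection{Discussion of Theorem~\ref{thm:equivalence}}

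The original proof uses fifteen auxiliary results established in the same paper (Theorems 5--9, Corollaries 6--7, and Lemmas 1--3, 5--7 and 14--15), together with Theorem~6 of \citet{Shah2020} and its proof. Two observations let us replace them by one lemma.

\paragraph*{The responses can be left random}
The original argument proves a normal limit given $(X,Y,Z)$, although \eqref{eq:vc} and \eqref{eq:lyap} concern moments given $(X,Z)$. It must therefore transfer the assumptions to the larger $\sigma$-algebra and carry its error terms through a conditional limit. This calls for conditional forms of the central limit theorem, Slutsky's theorem, P\'olya's theorem and quantile convergence. But the mean and variance of $\P[\widetilde T_n\le t\mid X,Y,Z]$ are determined by the \emph{unconditional} joint law of two resampled statistics. To find that law we may condition on $(X,Z)$ alone, and then \eqref{eq:vc} and \eqref{eq:lyap} describe exactly the variance and the Lyapunov sum that we need.

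\paragraph*{Sums and variance estimates can be handled together}
Each statistic is the coordinate sum of a vector of residual products, and each variance estimate is essentially a squared Euclidean norm. One expansion of $\exp(\im tw+\im rw^2)$ gives the limits of both the sum and the norm. With limiting variance one, it is a central limit theorem and a law of large numbers. With limiting variance zero, it disposes of a remainder in the statistic and in its variance estimate at once. The triangle inequality then replaces all expansions of squared residuals.

\section{The GCM test attains the Neyman--Pearson bound}\label{sec:optimality}

\subsection{Optimality result}

Now fix $p$ and a law $\law_{x,z}$ for $(\bm X,\bm Z)$. Let $\mathcal H_g$ be a linear space of square-integrable functions of $\bm Z$. For $\beta\in\R$ and $g\in\mathcal H_g$, let $\law_{(\beta,g)}$ be the law under which $(\bm X,\bm Z)\sim\law_{x,z}$ and $\bm Y$ has conditional density
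\[
y\mapsto\exp(y\eta-\psi(\eta)),\qquad \eta=\bm X\beta+g(\bm Z),
\]
in a fixed exponential family with natural parameter ranging over $\R$. Given $g_0\in\mathcal H_g$ and $h=(h_\beta,h_g)\in\R\times\mathcal H_g$, put
\begin{gather*}
\theta_0\equiv(0,g_0),\qquad
\theta_n(h)\equiv(h_\beta/\sqrt n,\ g_0+h_g/\sqrt n),\\
s^2(\theta_0)\equiv\E_{\law_{\theta_0}}\big[\V_{\law_{\theta_0}}[\bm X|\bm Z]\,\V_{\law_{\theta_0}}[\bm Y|\bm Z]\big].
\end{gather*}
The next statement is Theorem~3 of \citet{Niu2024}, with their definition of a locally asymptotically uniformly most powerful test written out.

\begin{theorem}\label{thm:optimality}
Let $\mathscr R$ be a class of null laws and let $\mathcal S\subseteq\mathcal H_g$. Assume that
\begin{enumerate}
\item[\textnormal{(i)}] \eqref{sp1} and \eqref{sp2} hold over $\mathscr R$;
\item[\textnormal{(ii)}] either $\ddot\psi$ is a positive constant and $\E[\bm X^2]<\infty$, or $(\bm X,\bm Z)$ has compact support and $\mathcal H_g\subseteq C(\R^p)$;
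\item[\textnormal{(iii)}] the function $\mu_x\equiv\E_{\law_{x,z}}[\bm X\mid\bm Z=\cdot\,]$ belongs to $\mathcal H_g$;
\item[\textnormal{(iv)}] for each $g_0\in\mathcal S$ and $h_g\in\mathcal H_g$, the law $\law_{\theta_n(0,h_g)}$ lies in $\mathscr R$ for all large $n$.
\end{enumerate}
Then the GCM test has asymptotic level $\alpha$ over $\mathscr R$. For any tests $\phi_n$ with this property, any $g_0\in\mathcal S$ and any $h\in(0,\infty)\times\mathcal H_g$,
\begin{equation}
\limsup_{n\to\infty}\E_{\law_{\theta_n(h)}}[\phi_n]\ \le\ 1-\Phi\big(z-h_\beta s(\theta_0)\big)\ =\ \lim_{n\to\infty}\E_{\law_{\theta_n(h)}}[\phi_n^{\GCM}]. \label{eq:power}
\end{equation}
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:optimality}}

Asymptotic level is a uniform notion, so for the level statement we read (i) uniformly, that is, along every sequence in $\mathscr R$. The proof of \eqref{eq:power} uses (i) only at the single law $\law_{\theta_0}$.

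The proof, in Appendix~\ref{app:optimality}, replaces $\bm X$ by $\mu_x(\bm Z)$ in the natural parameter of the alternative. By (iii) and (iv), the resulting law is eventually in $\mathscr R$, so every competing test must hold its level there. The log-likelihood ratio between the two laws is asymptotically an increasing affine function of $T_n^{\GCM}$, and the Neyman--Pearson inequality finishes the argument. \citet[Section~6.2]{Niu2024} use this same null law for a different purpose, the calibration of their simulations.

\section{Conclusion}

\paragraph*{Ordinary weak convergence suffices}
The equivalence of the two tests is a statement about a random quantile, but two resamples reduce it to unconditional limits. The same lemma then covers the observed statistic, the resampled statistic and both variance estimates.

\paragraph*{The argument is confined to fixed levels}
We keep the accuracy requirements \eqref{sp1}, and Theorem~\ref{thm:optimality} remains fixed-dimensional. A second-moment argument of this kind also does not control the relative error of very small $p$-values, for which finer conditional approximations such as those of \citet{NiuSPA} are the appropriate tool.

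\appendix

\section{A convergence lemma}\label{app:lemma}

In this appendix and the next we often suppress the index $n$. The norm $\|\cdot\|$ is Euclidean.

\begin{lemma}\label{lem:main}
For each $n$, let $W=(W_1,\dots,W_n)$ have coordinates that, given a $\sigma$-algebra $\mathcal F$, are independent with mean zero and finite variance. Suppose that for constants $\tau\ge0$ and $q\ge2$,
\[
V\equiv\sum_i\E[W_i^2\mid\mathcal F]\convp\tau,\qquad
\Lambda\equiv\sum_i\E[|W_i|^q\mid\mathcal F]\convp0 .
\]
Then $\sum_iW_i\convd N(0,\tau)$ and $\|W\|^2\convp\tau$. In particular, taking $q=2$, the condition $V\convp0$ alone gives $\sum_iW_i\convp0$ and $\|W\|\convp0$.
\end{lemma}

\begin{proof}
Fix $t,r\in\R$ and put $c\equiv\im r-t^2/2$, so that $\operatorname{Re}c\le0$. The functions
\[
\rho_1(w)\equiv e^{\im tw+\im rw^2}-1-\im tw-cw^2,\qquad
\rho_2(w)\equiv e^{cw^2}-1-cw^2
\]
are $o(w^2)$ as $w\to0$, and are bounded in modulus by $2+|tw|+|c|w^2$ on $\R$. Hence for every $\gamma>0$ there is a constant $C$ such that both are bounded in modulus by $\gamma w^2+C|w|^q$.

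Let $m_i\equiv\E[W_i^2\mid\mathcal F]^{1/2}$. Since $W_i$ is conditionally centered and $m_i^q\le\E[|W_i|^q\mid\mathcal F]$,
\begin{align*}
\big|\E[e^{\im tW_i+\im rW_i^2}\mid\mathcal F]-e^{cm_i^2}\big|
&=\big|\E[\rho_1(W_i)\mid\mathcal F]-\rho_2(m_i)\big|\\
&\le2\gamma m_i^2+2C\,\E[|W_i|^q\mid\mathcal F].
\end{align*}
Complex numbers of modulus at most one satisfy $|\prod_ix_i-\prod_iy_i|\le\sum_i|x_i-y_i|$. By conditional independence, therefore,
\[
\big|\E[e^{\im t\sum_iW_i+\im r\|W\|^2}\mid\mathcal F]-e^{cV}\big|\le2\gamma V+2C\Lambda\convp2\gamma\tau .
\]
As $\gamma$ is arbitrary, the conditional expectation tends in probability to $e^{c\tau}=e^{-t^2\tau/2}e^{\im r\tau}$. It is bounded by one, so its mean has the same limit. Apply L\'evy's continuity theorem, once with $r=0$ and once with $t=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:equivalence}}\label{app:equivalence}

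\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Write $s\equiv s_n$, which is finite and bounded away from zero by \eqref{sp2}. Define vectors in $\R^n$ by
\begin{align*}
\eps_i&\equiv X_i-\mu_{n,x}(Z_i),&
a_i&\equiv\widehat\mu_{n,x}(Z_i)-\mu_{n,x}(Z_i),&
\widetilde\eps_i&\equiv\widetilde X_i-\widehat\mu_{n,x}(Z_i),\\
\xi_i&\equiv\frac{Y_i-\mu_{n,y}(Z_i)}{s\sqrt n},&
b_i&\equiv\frac{\widehat\mu_{n,y}(Z_i)-\mu_{n,y}(Z_i)}{s\sqrt n},&
u_i&\equiv\frac{\sigma_{x,i}\,\sigma_{y,i}}{s\sqrt n}.
\end{align*}
Products of vectors are taken coordinatewise. Let $\widetilde\eps\,'$ and $\widetilde T_n'$ come from a second resample, independent of the first given the data. Fix real numbers $\lambda,\lambda'$ with $\lambda^2+\lambda'^2=1$, and put $\zeta\equiv\lambda\widetilde\eps+\lambda'\widetilde\eps\,'$. Then
\begin{equation}
\frac{T_n}{s}=\sum_i(\eps_i-a_i)(\xi_i-b_i),\qquad
\frac{\lambda\widetilde T_n+\lambda'\widetilde T_n'}{s}=\sum_i\zeta_i(\xi_i-b_i). \label{eq:sums}
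\end{equation}
Finally, let $\omega$ be a vector of independent fair signs, independent of everything else, and put $\widehat V\equiv(ns^2)^{-1}\sum_i\widehat\sigma_i^2\sigma_{y,i}^2$.

\medskip\noindent\textbf{Step 1: Applying the lemma.}
We claim that Lemma~\ref{lem:main} applies to each row of the following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c}
\text{row}&W&\text{given}&V&\text{upper bound on }\Lambda&\tau\\ \hline
1&\eps\xi&\text{nothing}&1&c_2s^{-q}n^{-\delta/2}&1\\
2&\omega u&\text{nothing}&1&c_2s^{-q}n^{-\delta/2}&1\\
3&\widehat\sigma\xi&X,Z&\widehat V&s^{-q}\widehat\Lambda_n&1\\
4&\zeta\xi&X,Z&\widehat V&2^qs^{-q}\widehat\Lambda_n&1\\ \hline
5&a\xi&X,Z&(E'_{n,x}/s)^2&V&0\\
6&\eps b&Y,Z&(E'_{n,y}/s)^2&V&0\\
7&\zeta b&X,Y,Z&(\widehat E'_{n,y}/s)^2&V&0
\end{array}
\]
Here $q=2+\delta$ in rows 1--4, with $\delta$ taken from \eqref{sp2} in rows 1--2 and from \eqref{eq:lyap} in rows 3--4, and $q=2$ in rows 5--7.

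\emph{Independence and centering.} The coordinates in rows 1--2 are i.i.d.\ and centered; for row~1 this uses the null hypothesis. Given $(X,Z)$, the vectors $a$ and $\widehat\sigma$ are fixed, and the $2n$ variables $\xi_i,\zeta_i$ are independent and centered. Indeed, $Y\mid X,Z\sim\prod_i\law_n(Y_i|Z_i)$ under the null, and the resampling law does not depend on $Y$. This covers rows 3--5. Row 6 is row 5 with $X$ and $Y$ exchanged, and row 7 uses only the definition of the resamples.

\emph{Moments.} Row 1 restates \eqref{sp2}. Row 2 follows from row 1 by Jensen's inequality, since $u_i^2=\E[\eps_i^2\xi_i^2\mid Z_i]$ under the null. The other entries follow from the definitions and from
\[
\E[\zeta_i^2\mid X,Y,Z]=\widehat\sigma_i^2,\qquad
\widehat\sigma_i^q\le\E[|\widetilde\eps_i|^q\mid X,Z],\qquad
\E[|\zeta_i|^q\mid X,Z]\le2^q\,\E[|\widetilde\eps_i|^q\mid X,Z],
\]
where the inequalities are those of Jensen and Minkowski.

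\emph{Limits.} All the bounds on $\Lambda$ tend to zero in probability by assumption. It remains to check that $\widehat V\convp1$. The lemma applied to row 2 gives $\|u\|^2=\|\omega u\|^2\convp1$, and \eqref{eq:vc} gives $\widehat V-\|u\|^2\convp0$. This proves the claim.

\medskip\noindent\textbf{Step 2: The observed statistic.}
Expand $(\eps-a)(\xi-b)=\eps\xi-a\xi-\eps b+ab$. The sum and the norm of each of the last three vectors tend to zero in probability, by rows 5--6 and by
\[
\|ab\|\le\sum_i|a_ib_i|\le\sqrt n\,E_{n,x}E_{n,y}/s\convp0 .
\]
Row 1 and the triangle inequality now give
\begin{equation}
\begin{gathered}
T_n/s=\sum_i\eps_i\xi_i+o_p(1)\convd N(0,1),\\
(\widehat S_n^{\GCM}/s)^2=\|(\eps-a)(\xi-b)\|^2-(T_n/s)^2/n\convp1 .
\end{gathered}\label{eq:gcm}
\end{equation}
This step uses only the null hypothesis, \eqref{sp1} and \eqref{sp2}.

\medskip\noindent\textbf{Step 3: The variance ratio.}
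We have $\widehat S_n^{\dCRThat}/s=\|\widehat\sigma\xi-\widehat\sigma b\|$. Here $\|\widehat\sigma\xi\|\convp1$ by row 3, and $\|\widehat\sigma b\|=\widehat E'_{n,y}/s\convp0$. Thus $\widehat S_n^{\dCRThat}/s\convp1$, which together with \eqref{eq:gcm} proves the first conclusion.

\medskip\noindent\textbf{Step 4: The resampling distribution.}
By \eqref{eq:sums} and rows 4 and 7, $(\lambda\widetilde T_n+\lambda'\widetilde T_n')/s\convd N(0,1)$ for every unit vector $(\lambda,\lambda')$. By the Cram\'er--Wold device, $(\widetilde T_n,\widetilde T_n')/s\convd N(0,I_2)$. Put $F_n(t)\equiv\P[\widetilde T_n/s\le t\mid X,Y,Z]$. The two resamples are i.i.d.\ given the data, so
\[
\E[F_n(t)]=\P[\widetilde T_n/s\le t]\to\Phi(t),\qquad
\E[F_n(t)^2]=\P[\widetilde T_n/s\le t,\ \widetilde T_n'/s\le t]\to\Phi(t)^2 .
\]
Chebyshev's inequality gives $F_n(t)\convp\Phi(t)$ for each $t$.

\medskip\noindent\textbf{Step 5: The two decisions.}
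Fix $\gamma>0$. By Steps 2 and 4, with probability tending to one,
\[
F_n(z-\gamma)<1-\alpha<F_n(z+\gamma),\qquad
\widehat S_n^{\GCM}>0,\qquad
|z\widehat S_n^{\GCM}/s-z|\le\gamma .
\]
On this event the tests compare $T_n/s$ with the thresholds $Q_n/s$ and $z\widehat S_n^{\GCM}/s$, both of which lie in $[z-\gamma,z+\gamma]$. They can disagree only if $T_n/s$ lies in this interval too. By \eqref{eq:gcm},
\[
\limsup_{n\to\infty}\P\big[\phi_n^{\dCRThat}\ne\phi_n^{\GCM}\big]\le\Phi(z+\gamma)-\Phi(z-\gamma).
\]
Letting $\gamma\to0$ proves the second conclusion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
For (a), apply the definition of contiguity to the event that the tests disagree. For (b), choose $\law_n\in\mathscr R_n$ whose rejection probability is within $1/n$ of the supremum. Along this sequence the rejection probability tends to $\alpha$, by \eqref{eq:gcm} and Theorem~\ref{thm:equivalence}.
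\end{proof}

\begin{remark}
Theorem~1 of \citet{Niu2024} gives a normal limit for the resampling distribution without the null hypothesis. It assumes that $\widehat S_n^{\dCRThat}$ exceeds a positive constant with probability tending to one, and that \eqref{eq:lyap} holds with $|Y_i-\widehat\mu_{n,y}(Z_i)|^{2+\delta}$ in place of the first conditional moment. These assumptions make Lemma~\ref{lem:main} applicable, given $(X,Y,Z)$ and with $\tau=1$, to $W_i=\zeta_i(Y_i-\widehat\mu_{n,y}(Z_i))/(\sqrt n\,\widehat S_n^{\dCRThat})$, where $0/0\equiv0$. Step 4 with $\widehat S_n^{\dCRThat}$ in place of $s$ then proves that limit as well.
\end{remark}

\section{Proofs for Section~\ref{sec:optimality}}\label{app:optimality}

We use the law of large numbers and the bivariate central limit theorem for i.i.d.\ variables. We also use two facts about variables $G_n\convd G$ \citep[Theorems 3.5 and 3.6]{Billingsley1999}. If the $G_n$ are uniformly integrable, then $\E[G_n]\to\E[G]$. Conversely, if they are nonnegative and integrable and $\E[G_n]\to\E[G]<\infty$, then they are uniformly integrable.

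\begin{proof}[Proof of Theorem~\ref{thm:optimality}]
By (i) and \eqref{eq:gcm}, the rejection probability of the GCM test tends to $\alpha$ along every sequence in $\mathscr R$. This proves the level statement.

Fix $g_0$ and $h$. Taking the zero direction in (iv) shows that $\law_{\theta_0}\in\mathscr R$. Unmarked expectations and limits below refer to $\law_{\theta_0}$. Under this law, given $(\bm X,\bm Z)$, the response has mean $\mu_y(\bm Z)\equiv\dot\psi(g_0(\bm Z))$ and variance $\ddot\psi(g_0(\bm Z))$. Put
\[
\kappa\equiv h_\beta s(\theta_0),\qquad f\equiv h_g+h_\beta\mu_x .
\]
Then $\kappa>0$ by \eqref{sp2} and $f\in\mathcal H_g$ by (iii). By (iv),
\begin{equation}
\limsup_{n\to\infty}\E_{\law_{\theta_n(0,f)}}[\phi_n]\le\alpha . \label{eq:level}
\end{equation}

\medskip\noindent\textbf{Step 1: Two likelihood ratios.}
Let $R_{0n}$ and $R_{1n}$ be the likelihood ratios of the sample under $\law_{\theta_n(0,f)}$ and $\law_{\theta_n(h)}$, respectively, against $\law_{\theta_0}$. These laws shift the natural parameter by $d_0/\sqrt n$ and $d_1/\sqrt n$, where
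\[
d_0\equiv f(\bm Z),\qquad d_1\equiv h_\beta(\bm X-\mu_x(\bm Z))+f(\bm Z).
\]
Write $d_{ji}$ for the value of $d_j$ at observation $i$. Taylor's theorem for $\psi$ gives
\[
\log R_{jn}=\frac1{\sqrt n}\sum_id_{ji}(Y_i-\mu_y(Z_i))-\frac1{2n}\sum_id_{ji}^2\,\ddot\psi(\eta_{ji}),
\qquad|\eta_{ji}-g_0(Z_i)|\le\frac{|d_{ji}|}{\sqrt n}.
\]
In the first case of (ii), $\ddot\psi$ is constant and $d_j$ is square-integrable. In the second, $d_j$ and $g_0(\bm Z)$ are bounded, so $\max_i|\ddot\psi(\eta_{ji})-\ddot\psi(g_0(Z_i))|\to0$ by uniform continuity of $\ddot\psi$ on compact sets. In both cases the law of large numbers gives
\[
\frac1n\sum_id_{ji}^2\,\ddot\psi(\eta_{ji})\convp\E[d_j^2\,\ddot\psi(g_0(\bm Z))]=\V[d_j(\bm Y-\mu_y(\bm Z))]<\infty .
\]

\medskip\noindent\textbf{Step 2: Their joint limit.}
The variables
\[
A\equiv(\bm X-\mu_x(\bm Z))(\bm Y-\mu_y(\bm Z))/s(\theta_0),\qquad B\equiv f(\bm Z)(\bm Y-\mu_y(\bm Z))
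\]
are centered and uncorrelated, as one sees by conditioning on $\bm Z$. Their variances are $1$ and $\nu^2$, say. The scores $d_j(\bm Y-\mu_y(\bm Z))$ equal $B$ for $j=0$ and $\kappa A+B$ for $j=1$, and \eqref{eq:gcm} gives $T_n^{\GCM}=n^{-1/2}\sum_iA_i+o_p(1)$. By the central limit theorem,
\[
(T_n^{\GCM},R_{0n},R_{1n})\convd\big(N,\ R,\ Re^{\kappa N-\kappa^2/2}\big),\qquad R\equiv e^{\nu N'-\nu^2/2},
\]
where $N$ and $N'$ are independent standard normal variables. Each $R_{jn}$ has mean one, as does its limit, so both sequences are uniformly integrable.

\medskip\noindent\textbf{Step 3: The Neyman--Pearson inequality.}
Let $k\equiv e^{\kappa z-\kappa^2/2}$. The variables $R_{1n}\ind(T_n^{\GCM}>z)$ and $(R_{1n}-kR_{0n})_+$ converge in distribution by the continuous mapping theorem. They lie between $0$ and $R_{1n}$, so their means converge. Since $R$ has mean one and is independent of $N$,
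\[
\E_{\law_{\theta_n(h)}}[\phi_n^{\GCM}]=\E[R_{1n}\ind(T_n^{\GCM}>z)]\to\E[e^{\kappa N-\kappa^2/2}\ind(N>z)]=1-\Phi(z-\kappa).
\]
Likewise, because $0\le\phi_n\le1$,
\begin{align*}
\E_{\law_{\theta_n(h)}}[\phi_n]-k\,\E_{\law_{\theta_n(0,f)}}[\phi_n]
&\le\E[(R_{1n}-kR_{0n})_+]\\
&\to\E[(e^{\kappa N-\kappa^2/2}-k)\ind(N>z)]=1-\Phi(z-\kappa)-k\alpha .
\end{align*}
Together with \eqref{eq:level}, these two displays prove \eqref{eq:power}.
\end{proof}

\end{document}
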